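# Coordinated optimization of many cortical maps: classification and undecidability of optima for lowest-order couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether orientation preference (OP) and ocular dominance (OD) maps minimize a joint energy has mostly been examined one model at a time, within a prescribed set of Fourier modes. Here we treat all Swift–Hohenberg models in which an OP map and any number $N$ of scalar maps share one wavelength at threshold and interact through the lowest-order local couplings classified by Reichl et al., with nonnegative coupling constants. We prove three results.

First, close to the pattern forming threshold and outside a vanishing fraction of the plane, optimal layouts are locally close to sums of $O(N^2)$ plane waves. No ansatz is made, and for rational coefficients the set of these optimal planforms can be computed.

Second, we determine exactly which sets of OP–OD planforms occur. They are the compact semialgebraic families that have the symmetries of the model and in which each hexagonal star of modes can be translated separately. Every such family is the exact set of OP–OD ground states, at every value of the control parameter, of a model with sufficiently many additional maps and suitably tuned couplings.

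Third, no algorithm decides whether a model has an optimal OP map without singularities, even when the number of maps is a fixed, large constant. Deciding whether it has a periodic optimal OP map is equivalent to Hilbert's tenth problem over the rationals.

## Author Summary

The visual cortex contains several superimposed maps of stimulus features, and their layout may be the best compromise between competing demands. We ask what this hypothesis predicts if the maps interact in the simplest way that symmetry permits. When the maps are weak and have equal spacing, the optimal layout is built from a limited number of waves, and the possible layouts obey a short list of conditions. If enough unobserved maps take part, any set of layouts obeying these conditions can be optimal. The freedom is large enough to encode arithmetic. There is therefore no general procedure for telling whether an optimization principle forces pinwheels, the point defects characteristic of orientation maps.

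## Introduction

Orientation maps of distantly related mammals are aperiodic and share a pinwheel density close to $\pi$ [3]. Models with long-range interactions reproduce this common design [4,5], whereas many local models lose their pinwheels or arrange them on a lattice [6,8]. Reichl et al. [1,7] examined whether interactions between maps offer another explanation. They classified local coupling energies by symmetry and solved representative two-map models within a hexagonal set of modes. They found stripes and pinwheel crystals, and simulations with up to four maps also produced only regular optima [2].

The study [1] is organized around three general questions:

1. How can the true ground states of a candidate energy be determined rigorously?
2. What does map layout reveal about the energy?
3. Can the predictions of coordinated optimization be analyzed in general?

It also leaves open whether its regular optima are due to the perturbation method, to the small number of maps, or to coordinated optimization as such.

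We answer these questions for the lowest-order couplings of [1], with any number of maps of a common wavelength. We first show that near threshold the optimization problem on the infinite plane reduces to a finite algebraic problem, whose size depends only on the number of maps (Theorem 1). We then show that, once additional maps are allowed, the restrictions found in this reduction are the only ones (Theorem 2). Finally we consider the two properties by which such models are usually judged, the presence of pinwheels and periodicity. Both encode Diophantine equations (Theorems 3 and 4).

## Results

### 1.1 Modeling an arbitrary number of coupled maps

Let $z$ be the complex OP field and $o_1,\dots,o_N$ real fields, with $o_1$ describing OD. We collect them in $u=(\operatorname{Re}z,\operatorname{Im}z,o_1,\dots,o_N)\in\mathbb R^K$, where $K=N+2$. Each map has the local invariants

$$p_0=|z|^2,\quad T_0=\operatorname{Re}(\nabla z\otimes\nabla\bar z),\qquad p_i=o_i^2,\quad T_i=\nabla o_i\otimes\nabla o_i,\qquad g_i=\operatorname{tr}T_i .$$

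A *model* is a family of energy densities, indexed by a control parameter $r>0$,

$$e_r=|(\Delta+1)u|^2-2\sqrt r\,d\cdot u-r\sum_{i=0}^N(a_ip_i+b_ig_i)+Q(u,\nabla u),\tag{1}$$

$$Q=\sum_{i,j=0}^N\big(\alpha_{ij}\,p_ip_j+\beta_{ij}\operatorname{tr}(T_iT_j)+\alpha'_{ij}\,p_ig_j+\beta'_{ij}\,g_ig_j\big).\tag{2}$$

Here $d=(0,0,d_1,\dots,d_N)$ is the bias and $a_i,b_i$ are real. The coefficients of $Q$ are nonnegative with $\alpha_{ii}>0$, so that $Q\ge c|u|^4$ for some $c>0$.

Between $z$ and a scalar map $o$, Eq. (2) contains exactly the five positive lowest-order couplings of [1]. Among them are the product-type energy $o^2|z|^2$ and the gradient-type energy $|\nabla z\cdot\nabla o|^2$. The $b_i$ shift the critical wavenumbers by $O(r)$. After rescaling $o$, the low-order models of [1] are of this form, with bifurcation parameters proportional to $r$ and bias proportional to $\sqrt r$.

A *layout* is a $C^2$ field $u$ on $\mathbb R^2$ that is bounded together with its first two derivatives. Let $\langle\cdot\rangle$ be the upper limit of averages over the discs $B_R$ as $R\to\infty$. Put $E_r[u]=\langle e_r\rangle$ and $E_r^*=\inf_uE_r[u]$. Divergences of bounded fields do not contribute to $E_r$.

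An average does not detect isolated defects, so we define a *ground state* to be a minimizer of $E_r$ that is *recurrent*. This means that for all $\ell,\epsilon>0$, the shifts $\mathbf y$ with $\|u(\cdot+\mathbf y)-u\|_{C^2(B_\ell)}<\epsilon$ have positive lower density. A *pinwheel* is an isolated zero of $z$ with nonzero winding number.

A *wave* is a bounded solution of $(\Delta+1)v=0$. Waves are real analytic. A *planform* is a finite sum of plane waves,

$$v(\mathbf x)=\sum_j\operatorname{Re}\big(A_je^{ik_j\cdot\mathbf x}\big),\qquad |k_j|=1,\quad A_j\in\mathbb C^K .\tag{3}$$

Planforms are almost periodic and hence recurrent. A *star* is the set of six vertices of a regular hexagon inscribed in the unit circle. Each planform is uniquely a sum of components supported on distinct stars.

Substitute $u=\sqrt r(d+v)$, and let $v_i$ be the part of $v$ belonging to map $i$. Integration by parts gives

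$$\frac{E_r[u]+r|d|^2}{r^2}=\Big\langle \frac1r|(\Delta+1)v|^2+\sum_ib_i\,v_i\cdot(\Delta+1)v_i+W(v,\nabla v)\Big\rangle,\tag{4}$$

where

$$W=Q(d+v,\nabla v)-\sum_i\big(a_ip_i(d+v)+b_i|v_i|^2\big)\ \ge\ c'|v|^4-C,\qquad c'>0 .$$

For a planform, the right side of Eq. (4) equals $V(v):=\langle W\rangle$, the potential of the amplitude equations. Let $V_*$ be the infimum of $V$ over all planforms, with any number of modes in any directions. Let $\mathcal G$ be the set of *optimal planforms*, those with $V=V_*$.

**Definition.** A nonempty family of planforms is *admissible*, for a given bias, if it has the following four properties.

- **(A1)** It is given by Eq. (3) with a fixed number of terms, the parameters $(k_j,A_j)$ ranging over a semialgebraic set. (A semialgebraic set is a finite Boolean combination of polynomial inequalities.)
- **(A2)** It is uniformly bounded and closed under locally uniform limits.
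- **(A3)** It is invariant under rotations and reflections of the plane, under $z\to e^{i\chi}z$ and $z\to\bar z$, and under changing the sign of any unbiased scalar map.
- **(A4)** It is invariant under translating any one star component while keeping the others fixed.

### 1.2 Optima near threshold contain a bounded number of modes

**Theorem 1.** *Consider any model (1), and let $D=K(5K+1)/2$.*

*(a) The set $\mathcal G$ is admissible, and each of its members occupies at most $D$ stars. If the coefficients are rational, a semialgebraic description of $\mathcal G$ can be computed from them.*

*(b) As $r\to0$, one has $E_r^*=-r|d|^2+r^2V_*+o(r^2)$. Let $u_r$ be any layouts with $E_r[u_r]\le E_r^*+o(r^2)$, and fix $\ell,\epsilon>0$. Then for every $\mathbf y$ outside a set whose upper density tends to zero with $r$, there is a $v\in\mathcal G$ with*

$$\sup_{B_\ell}\big|r^{-1/2}u_r(\mathbf y+\cdot)-d-v\big|<\epsilon .$$

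The proof has to exclude competitors with infinitely many modes or with a continuous spectrum. We describe them as *random waves*: stationary ergodic random solutions of $(\Delta+1)v=0$ with $\mathbb E|v(0)|^4<\infty$. By interior elliptic estimates, their derivatives also have finite fourth moments. Every planform $v$ defines a random wave with $\mathbb EW=V(v)$, through the Haar measure on the closure of its translates.

For a planform $v$, put $J=(v,\nabla v)$ and $C(v)=\langle J\otimes J\rangle$. Let $\Phi(C)$ be the mean of $W$ under the centered Gaussian law with covariance $C$. For $v$ supported on one star, let $c_3(v)$ be the average of the cubic part of $W$. Let $c_4(v)$ be the sum of $\langle Q(w,\nabla w)\rangle$ over the at most three plane waves $w$ that make up $v$. Then $c_4(v)>0$ whenever $v\ne0$.

**Lemma 1.** *For a random wave, let $v_s$ be the star components of its discrete spectrum, and let $C_c$ be the covariance of the continuous-spectrum part of $J$. Then almost surely*

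$$\mathbb EW=\Phi\Big(C_c+\sum_sC(v_s)\Big)+\sum_s\big(c_3(v_s)-c_4(v_s)\big).\tag{5}$$

*Moreover, $C_c$ is a finite sum of matrices $C(w)$ of plane waves $w$.*

The proof is given in Methods. The first term of Eq. (5) depends on finitely many moments, and the second favors concentrating power in few stars.

**Lemma 2.** *Every random wave satisfies $\mathbb EW\ge V_*$. If equality holds, it is almost surely an optimal planform occupying at most $D$ stars.*

*Proof.* A *list* is a finite or countable sequence of nonzero one-star planforms $v_s$ with $\sum\langle|v_s|^2\rangle<\infty$. Stars may repeat in a list. Let $F$ be the right side of Eq. (5), evaluated on a list with $C_c=0$. The sums converge absolutely.

For a finite list with distinct stars, Lemma 1 gives $F=V(\sum v_s)\ge V_*$. Any list can be truncated, and its entries slightly rotated, with an arbitrarily small change in $F$. Hence $F\ge V_*$ for every list.

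Now take the list of a random wave. If $C_c\neq0$, append nonzero plane waves whose covariances sum to $C_c$. They have $c_3=0$ and $c_4>0$, so $\mathbb EW>F\ge V_*$. If $C_c=0$, then $\mathbb EW=F\ge V_*$.

In the case of equality, therefore, $C_c=0$ and the list minimizes $F$. Replacing $v_s$ by $-v_s$ shows that $c_3(v_s)\le0$ for each $s$.

For a plane wave, the entries of $C$ are linear combinations of the entries of

$$\operatorname{Re}(A_m\bar A_n)\,k\otimes k\quad(m\le n),\qquad \operatorname{Im}(A_m\bar A_n)\,k\quad(m<n),$$

where $m,n$ index the components of the amplitude and we use $\operatorname{tr}(k\otimes k)=1$. Thus all $C(v_s)$ lie in a space of dimension at most $3K(K+1)/2+K(K-1)=D$.

Suppose the list has more than $D$ entries. Choose a nontrivial finite relation $\sum\tau_sC(v_s)=0$ and replace $v_s$ by $\sqrt{1+t\tau_s}\,v_s$. For small $|t|$,

$$F=\text{const}+\sum_s\big[(1+t\tau_s)^{3/2}c_3(v_s)-(1+t\tau_s)^2c_4(v_s)\big].$$

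This function is strictly concave in $t$, so it has no minimum at $t=0$, a contradiction. ∎

*Proof of Theorem 1.* Part (b) and the nonemptiness of $\mathcal G$ follow from Lemma 2 by a compactness argument, given in Methods. Lemma 2 also gives the bound $D$. Together with $V(v)\ge c'\langle|v|^2\rangle^2-C$, this shows that $\mathcal G$ is uniformly bounded. Property (A3) holds by symmetry, and (A4) follows from Eq. (5).

Partition the parameters of planforms with $3D$ terms according to which sums of at most four vectors $\pm k_j$ vanish. On each piece $V$ is a polynomial. The Tarski–Seidenberg theorem states that quantifiers over the reals can be eliminated effectively from polynomial conditions [15]. It yields (A1) and the algorithm.

It remains to prove closedness. Let $v^n\in\mathcal G$ converge locally to $v$. Along a subsequence, the parameters of the star components $v^n_s$ converge. Hence $v=\sum_sv_s$, although some of the limiting stars may coincide.

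Shift each $v^n_s$ independently and uniformly over its hexagonal period cell. By (A4), the resulting stationary field has $\mathbb EW=V_*$, and this identity passes to the limit. Therefore $V\big(\sum_sv_s(\cdot+\mathbf y_s)\big)$ has mean $V_*$ over the shifts. It is continuous in the shifts and never smaller than $V_*$, so it equals $V_*$ identically. Taking $\mathbf y_s=0$ gives $v\in\mathcal G$. ∎

### 1.3 Every admissible family is a set of ground states

We call $(z,o_1)$ the *observed part* of a layout or planform.

**Theorem 2.** *Fix an OD bias $d_1$. A family $\mathcal F$ of OP–OD planforms is the observed part of $\mathcal G$ for some model with this bias, and some number of maps, if and only if $\mathcal F$ is admissible.*

*In that case the model can be chosen so that all coefficients of $Q$ are positive and, for every $r>0$, the observed parts of its ground states are exactly the pairs $\sqrt r\,(z,d_1+\tilde o)$ with $(z,\tilde o)\in\mathcal F$.*

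Necessity follows from Theorem 1, because $\mathcal G$ is compact under locally uniform convergence. For sufficiency we use the following construction.

Let $S$ be a nonempty compact real algebraic set. Suppose its coordinates include unit vectors $k_1,\dots,k_n$ and amplitudes $A_1,\dots,A_n\in\mathbb C^3$. Suppose also that some indices are grouped into disjoint triples whose wavevectors sum to zero everywhere on $S$. Let $\mathcal F(S)$ consist of the planforms

$$\sum_{j=1}^n\operatorname{Re}\big(A_je^{i(k_j\cdot\mathbf x+\phi_j)}\big)\tag{6}$$

and their images under (A3). Here the parameters range over $S$, and the phases are arbitrary except that they sum to zero on each triple.

**Proposition.** *There is a model whose optimal planforms have observed part $\mathcal F(S)$ and which has the further properties stated in Theorem 2. Its number of maps depends only on $n$, the number of coordinates of $S$, and the degree of its equations. If these equations and $d_1$ are rational, the model has rational coefficients, computable from these data and a bound for $S$.*

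*Proof.* **Step 1: quadratic equations for waves.** By adjoining monomials as new coordinates, we may assume that $S$ is defined by equations of degree at most two. Take as unknowns:

- complex waves $\xi,\xi',w_1,\dots,w_n$;
- two complex waves $\xi_t,\xi'_t$ for each real coordinate $t$ of $S$;
- real waves $X_1,X_2,X_3$.

First impose

$$|\xi|^2=|\xi'|^2=|w_j|^2=1,\qquad\nabla\xi\cdot\nabla\xi'=0,\qquad w_iw_j=\bar w_l\ \text{ for each triple }\{i,j,l\}.$$

A unimodular wave $e^{i\varphi}$ satisfies $\Delta\varphi=0$ and $|\nabla\varphi|=1$. By Liouville's theorem $\varphi$ is affine. After an orthogonal change of coordinates, the wavevectors of $\xi$ and $\xi'$ are therefore $(1,0)$ and $(0,1)$.

Next impose

$$\operatorname{Im}(\xi_t\bar\xi)=0,\qquad \xi'_t\,\xi=\xi_t\,\xi' .$$

Then $\xi_t=h\xi$ with $h$ real and bounded. The wave equation gives $\Delta h+2i\partial_1h=0$, so $h$ is harmonic and hence constant. We take this constant as the value of $t$, so that $\xi_t=t\xi$ and $\xi'_t=t\xi'$.

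Each equation of $S$, multiplied by $\xi^2$, is now a quadratic equation in these waves, and we impose it. If $k_j$ has the coordinates $(t,t')$, we also impose

$$\nabla w_j\cdot\nabla\xi=-w_j\xi_t,\qquad\nabla w_j\cdot\nabla\xi'=-w_j\xi'_{t'} .$$

These equations say that $w_j$ has wavevector $k_j$.

Finally, with $X=(X_1,X_2,X_3)$, impose

$$2\xi X=\sum_j\big[(A_j\xi)w_j+(\bar A_j\xi)\bar w_j\big].$$

This is quadratic, since the components of $A_j\xi$ and $\bar A_j\xi$ are linear combinations of the $\xi_t$. The fields $X$ that occur in solutions of the whole system are exactly the planforms (6) and their rotations and reflections.

Now pass to real and imaginary parts, and adjoin all pairwise sums as further unknowns. By polarization, the system becomes a set of linear relations among $1$, $f$, $f^2$ and $|\nabla f|^2$, where $f$ runs over finitely many real waves.

**Step 2: expressing the equations through invariants.** The couplings (2) cannot see the sign of a map. We recover signs by means of the bias. In this step every map is its bias plus a wave, and $p[m],g[m],T[m]$ denote the invariants of a map $m$.

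We use the following fact. If two real analytic functions on a connected domain have the same $T$, their gradients agree up to one global sign. Indeed $|\nabla f-\nabla f'|^2\,|\nabla f+\nabla f'|^2\equiv0$, so one factor vanishes identically.

Introduce a map $m_*$ of bias $1$ and impose $g[m_*]=0$. This forces $m_*\equiv1$. For each unknown $f$, introduce maps $m_+,m_-,m_0$ with biases $1,1,0$, and impose

$$T[m_+]=T[m_-]=T[m_0],\qquad p[m_+]+p[m_-]=2p[m_0]+2p[m_*].$$

The first condition gives $m_\pm=1+\sigma_\pm m_0$ with signs $\sigma_\pm$. The second then gives $(\sigma_++\sigma_-)m_0=0$. So the solutions are exactly

$$m_+=1+f,\qquad m_-=1-f,\qquad m_0\in\{f,-f\},$$

with $f$ an arbitrary wave. Consequently

$$1=p[m_*],\qquad4f=p[m_+]-p[m_-],\qquad f^2=p[m_0],\qquad\nabla f\otimes\nabla f=T[m_0].\tag{7}$$

We attach the observed maps by imposing

$$p[z]=X_1^2+X_2^2,\qquad T[z]=\nabla X_1\otimes\nabla X_1+\nabla X_2\otimes\nabla X_2,\qquad p[o_1]=(d_1+X_3)^2 .$$

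By analyticity $o_1=\pm(d_1+X_3)$, and the bias forces the plus sign if $d_1\ne0$.

If $X_1+iX_2\equiv0$, then $z\equiv0$. Otherwise write $X_1+iX_2=\varrho e^{i\theta}$ and $z=\varrho e^{i\theta'}$ on a disc where $\varrho>0$. Equality of the tensors gives $\nabla\theta'\otimes\nabla\theta'=\nabla\theta\otimes\nabla\theta$. Hence $z=e^{i\chi}(X_1\pm iX_2)$ on the disc, and by analyticity everywhere.

By Eq. (7), every condition imposed so far has the form $q=0$, where $q$ is a linear combination either of the scalars $p_i,g_i$ or of the tensors $T_i$. The observed parts of the solutions, with the bias removed, are exactly $\mathcal F(S)$. The sum $\sum|q|^2$ has the form (2), but its coefficients may be negative.

**Step 3: making all couplings positive.** Given a solution, list the phases of $\xi,\xi',w_1,\dots,w_n$ and of copies of the $w_j$ rotated by $90^\circ$. There are $n'=2n+2$ of them. Let $\mathbf w\in\mathbb R^{2n'}$ be the vector of their cosines and sines. Then

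$$|\mathbf w|^2=n',\qquad\sum_l\nabla\mathbf w_l\otimes\nabla\mathbf w_l=\tfrac{n'}2I .$$

The solution has the form $u=d+B\mathbf w$ with a constant matrix $B$. Since $S$ is compact, $B$ is uniformly bounded.

Append one map of bias $1$ with the value $1-d\cdot B\mathbf w$. The enlarged $d$ and $B$ satisfy $d^{\mathsf T}B=0$. Fix an integer $\rho$ that bounds $\|B\|$ for all solutions. Append $2n'$ unbiased maps with the values $(\rho^2I-B^{\mathsf T}B)^{1/2}\mathbf w$.

Write $p,g,T$ for the sums of $p_i,g_i,T_i$ over all maps. Every solution has now been extended, as its bias plus a planform, so that

$$p+g=R_1:=|d|^2+2\rho^2n',\qquad T=R_2I,\quad R_2:=\rho^2n'/2 .$$

Consider the nonnegative density

$$s_r=|(\Delta+1)u-\sqrt r\,d|^2+\sum|q|^2+M\big[(p+g-rR_1)^2+|T-rR_2I|^2\big].\tag{8}$$

Up to a constant and the divergence $-2\sqrt r\,d\cdot\Delta u$, it has the form (1). The quartic part of the bracket is $(p+g)^2+\operatorname{tr}T^2$, which contains every term of Eq. (2) with a positive coefficient. For a large integer $M$, all coefficients of $Q$ are therefore positive.

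Multiplied by $\sqrt r$, the extended solutions satisfy $s_r\equiv0$. They are thus ground states, and every ground state has $\langle s_r\rangle=0$. If $s_r$ were positive at one point of a ground state, recurrence would give $\langle s_r\rangle>0$. Hence $s_r\equiv0$ for every ground state, and $u/\sqrt r$ satisfies the conditions of Steps 1 and 2.

On planforms, $V$ equals $\langle s_1\rangle$ up to a constant. The same argument therefore identifies the observed part of $\mathcal G$. The assertions on size and rationality can be read off from the construction. ∎

*Proof of Theorem 2.* Let $\mathcal F$ be admissible. Each member can be written as Eq. (6) with zero phases, using a fixed number of triples that lie in distinct stars. Let $S_0$ be the set of all such parameters of members of $\mathcal F$.

Equality of two planforms is a semialgebraic condition on their parameters, so $S_0$ is semialgebraic by (A1). It is bounded by (A2). Its closure $S_1$ is thus compact and semialgebraic.

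Phases that sum to zero on a triple amount to a translation of that star. So Eq. (6) lies in $\mathcal F$ for parameters in $S_0$ by (A4), and for parameters in $S_1$ by (A2).

By the finiteness theorem [15, Theorem 2.7.2], the closed semialgebraic set $S_1$ is a finite union of sets $\{f_1\ge0,\dots,f_l\ge0\}$ with polynomials $f_j$. We may take the same $l$ for all of them. Replace each by $\{f_1=y_1^2,\dots,f_l=y_l^2\}$ with new coordinates $y_j$. The union is a compact algebraic set $S$ that projects onto $S_1$. Then $\mathcal F(S)=\mathcal F$, and the Proposition applies. ∎

### 1.4 Pinwheel stabilization is undecidable

Following [1], we call $z\propto e^{i\chi}\sin(k\cdot\mathbf x+\phi)$ an *orientation scotoma stripe*. It vanishes along lines and represents only two orientations.

**Theorem 3.** *There are a number $N$ and an algorithm that assigns to each Turing machine a model with $N$ scalar maps, rational coefficients and positive couplings, such that for every $r>0$:*

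*(a) If the machine halts, some ground state has an OP map that has no zeros and represents a continuum of orientations.*

*(b) If it does not halt, the OP map of every ground state either has a positive lower density of pinwheels or is an orientation scotoma stripe.*

*The same holds for the optimal planforms. In particular, no algorithm decides whether a model with $N$ scalar maps has an optimal OP map without singularities.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [18], there is an integer polynomial $P(\mathsf n;t_2,\dots,t_m)$, with $m\ge2$, that has an integer zero $t$ exactly when machine number $\mathsf n$ halts. Put $t_1=0$ and $L_0=10^4m^3$.

For each real zero $t$ of $P(\mathsf n;\cdot)$, define

$$L=L_0(1+|t|^2),\qquad\varepsilon=\frac1L,\qquad h=\frac{\varepsilon}{10m^2},\qquad\eta=10h^2,$$

$$n_j=jL+t_j,\qquad\kappa_0=\varepsilon^2,\qquad\kappa_j=n_j\kappa_0\quad(1\le j\le m).$$

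Note that $|t_j|\le L/10$. Since $n_1=L$, the vector $t$ is integral if and only if all $n_j$ are integers.

With $\mathbf x=(x,y)$, $\mu_j=\sqrt{1-\kappa_j^2}$ and arbitrary phases $\phi_j,\psi_j$, consider

$$z=i\sin y+\varepsilon\Big[\big(1+\tfrac\eta{10}\big)\cos y-Y_0-\eta\sum_{j=1}^mY_j\Big],\qquad Y_j=\cos(\kappa_jx+\phi_j)\cos(\mu_jy+\psi_j).\tag{9}$$

Each $Y_j$ is a sum of two plane waves with unit wavevectors $(\kappa_j,\pm\mu_j)$ and independent phases. The phase of the remaining wave has been removed by a translation.

**The model.** Use the coordinates $\varepsilon$ and $s_j=\varepsilon t_j$, with $s_1=0$, and the equations

$$\varepsilon=L_0(\varepsilon^2+|s|^2),\qquad\varepsilon^{1+\deg P}P(\mathsf n;s/\varepsilon)=0 .$$

The first defines a sphere, and the second is polynomial. The amplitudes in Eq. (9) are polynomials in these coordinates, as are $\kappa_0$ and $\kappa_j=(j+s_j)\varepsilon$. We define $\mu_j=\zeta_j^2$ with $\zeta_j^4+\kappa_j^2=1$.

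This gives a compact algebraic set with rational equations. Its number of coordinates, its degree and its size are bounded independently of $\mathsf n$. Its points with $\varepsilon>0$ give the maps (9), and those with $\varepsilon=0$ give the scotoma stripe $i\sin y$. We apply the Proposition with no triples and with OD map zero.

**Location of the zeros.** Let $\varepsilon>0$. Zeros of $z$ can lie only on the lines $y=\pi l$, $l\in\mathbb Z$. With $\nu_j=1-\mu_j$, on these lines

$$z=(-1)^l\varepsilon\big(1+\tfrac{\eta}{10}-G\big),$$

$$G=\cos(\kappa_0x+\phi_0)\cos(\pi\nu_0l-\psi_0)+\eta\sum_{j=1}^m\cos(\kappa_jx+\phi_j)\cos(\pi\nu_jl-\psi_j).$$

**An integer zero gives a map without singularities.** Let $t$ be integral. Choose $\phi_0=0$ and $\phi_j=\pi/2$ for $j\ge1$. We have $|\sin n_j\theta|\le n_j|\sin\theta|$ and $\sum n_j\le m^2L$. Therefore

$$G\le|\cos\kappa_0x|+\eta m^2L\,|\sin\kappa_0x|\le\sqrt{1+\eta^2m^4L^2}\le1+\frac\eta{20},$$

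because $\eta m^4L^2=1/10$. Thus $z$ has no zeros. Its argument is continuous and not constant, which proves (a).

**A noninteger zero gives pinwheels for all phases.** Suppose $n_J\notin\mathbb Z$. We show that $G>1+\eta/10$ somewhere.

Consider the points $x$ with $\kappa_0x+\phi_0=\pi q$, $q\in\mathbb Z$. There $\kappa_Jx+\phi_J=\pi n_Jq+\text{const}$. The multiples of $n_J$ form a nontrivial subgroup of $\mathbb R/\mathbb Z$, which comes within $1/4$ of every point. So we can fix $q$ such that the numbers $c_j=\cos(\kappa_jx+\phi_j)$ satisfy $|c_J|\ge1/\sqrt2$.

Put $\tau=\pi\nu_0l-\psi_0-\pi q$ and $\lambda_j=\nu_j/\nu_0$. For suitable constants $\gamma_j$,

$$G=\cos\tau+\eta H(\tau),\qquad H(\tau)=\sum_{j=1}^mc_j\cos(\lambda_j\tau+\gamma_j).$$

As a function of $\kappa^2$, the quantity $\nu=1-\sqrt{1-\kappa^2}$ has derivative at least $1/2$, and $\nu\le\kappa^2$. Hence

$$\lambda_1\ge L^2/2,\qquad\lambda_{j+1}-\lambda_j\ge(n_{j+1}^2-n_j^2)/2\ge L^2/2 .$$

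For the moment let $\tau$ vary continuously over $[-h,h]$. On this interval, the mean of a cosine of frequency at least $L^2/2$ has modulus at most $2/(L^2h)\le1/(500m)$.

The weight $1+\operatorname{sgn}(c_J)\cos(\lambda_J\tau+\gamma_J)$ is nonnegative and has mean at most $1.001$. Its product with $H$ has mean at least $|c_J|/2-2/500>0.349$. So $H\ge0.34$ at some point of $[-h,h]$.

As $l$ varies, $\tau$ runs through a progression of step $\pi\nu_0\le\pi\varepsilon^4<h$. Over one step, $H$ changes by at most

$$\pi\sum_{j\ge1}\nu_j\le\pi m(m+1)^2\varepsilon^2<0.01 .$$

Some $l$ therefore gives $|\tau|\le h$ and $H\ge0.33$. At that point

$$G\ge1-\frac{h^2}2+0.33\,\eta=1+0.28\,\eta>1+\frac{\eta}{10}.$$

On every line $y=\pi l$, we have $G\le m\eta<1$ wherever $\cos(\kappa_0x+\phi_0)=0$. By analyticity, all zeros of $z$ are thus isolated. On the line just found, $\operatorname{Re}z$ changes sign along the line, while $\operatorname{Im}z$ changes sign across it. Hence $z$ has winding number $\pm1$ around a small rectangle.

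By almost periodicity, the same winding number occurs around a relatively dense set of translates of this rectangle. Each translate contains a pinwheel. If the machine does not halt, every real zero $t$ is noninteger, and (b) follows. ∎

### 1.5 Crystallization is equivalent to Hilbert's tenth problem over the rationals

**Theorem 4.** *The following two problems are algorithmically reducible to each other.*

*(i) Given a model with rational coefficients and any number of maps, decide whether some optimal planform has a doubly periodic OP map.*

*(ii) Given an integer polynomial, decide whether it has a rational zero.*

*The reduction of (ii) to (i) also holds for ground states at any $r>0$.*

*Proof.* Given $P(t_1,\dots,t_m)$, consider the compact set

$$\varepsilon=\varepsilon^2+|s|^2,\qquad\varepsilon^{1+\deg P}P(s/\varepsilon)=0,\qquad(c^2-2)^2+c'^2=\varepsilon^2 .$$

Write $(c_1,\dots,c_{m+2})=(\varepsilon,s_1,\dots,s_m,c)$, and define unit vectors by $(1+c_j^2)k_j=(1-c_j^2,\,2c_j)$. The Proposition provides a model whose optimal OP maps are, up to symmetries,

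$$z=\cos x+i\cos y+\sum_{j=1}^{m+2}4^{-j}e^{i(k_j\cdot\mathbf x+\phi_j)} .$$

The amplitudes $\frac12,\frac14,\frac1{16},\dots$ cannot cancel when wavevectors coincide. The spectrum of $z$ thus consists of $(\pm1,0)$, $(0,\pm1)$ and all the $k_j$. So $z$ is doubly periodic exactly when all $k_j$ are rational, that is, when all $c_j$ are rational.

In that case $c^2\ne2$, hence $\varepsilon\ne0$, and $s/\varepsilon$ is a rational zero of $P$. Conversely, a rational zero $t$ gives such a point: take $\varepsilon=1/(1+|t|^2)$, $s=\varepsilon t$, and a rational $c$ close enough to $\sqrt2$.

For the other reduction, note that the OP part of a planform is doubly periodic exactly when its active wavevectors have rational coordinates in some basis of $\mathbb R^2$. Consider all real coordinate lists that arise from an optimal planform and a basis, leaving the coordinates of inactive terms free. By Theorem 1 and quantifier elimination, these lists form a semialgebraic set with computable rational equations and inequalities.

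The existence of a rational point in this set is an instance of (ii). Indeed, a rational $f$ is positive exactly when $f\,(y_1^2+y_2^2+y_3^2+y_4^2)=1$ has a rational solution. Conjunctions and disjunctions of equations are expressed by sums of squares and by products. ∎

Recent preprints prove that problem (ii) is undecidable [22,23]. Granting this result, which none of our proofs uses, problem (i) is undecidable as well.

## Discussion

**Summary of results.** For lowest-order couplings and a common wavelength, the optima near threshold can be calculated rigorously, and their possible forms are exactly the admissible families. Theorems 3 and 4 are compatible with this. The amplitudes and wavevectors of the optima solve a problem in real algebra, which is decidable. Periodicity and the presence of pinwheels depend in addition on integer relations among the wavevectors.

**Comparison to previous work.** Planform potentials of the type (5) are standard in pattern formation when a finite set of modes is assumed [4,9,10]. Quasiperiodic phases have been obtained by comparing such candidates in models with several fields or length scales [11,12]. Theorem 1 derives the finite set of modes from the field energy, with a bound that is uniform over the class. The geometric fact behind Lemma 1 is the one used in Zygmund's $L^4$ estimate [13]. Passing to stationary measures is a familiar method for energies per unit area [14].

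Theorem 2 is modeled on the universality theorems for planar linkages and point configurations [16,17]. Detecting integers by sine functions goes back to Richardson [19]. Undecidability is known for tilings [20] and for quantum lattice systems [21]. The models used here are isotropic continuum energies of degree four. In them all wavevectors lie on one circle and the phases of different stars cannot be fixed, so the encoding in Theorem 3 has to work for all phases.

**What map structure can reveal.** If unobserved maps are allowed, properties (A1)–(A4) are the entire prediction of this model class for optimal OP–OD planforms. No particular pinwheel density or distribution of intersection angles follows from it.

For example, consider the essentially complex planforms $\sum_{j=1}^ne^{i(\pm k_j\cdot\mathbf x+\phi_j)}$ of the long-range model, which account for the common design [3–5]. With equally spaced directions and all signs, phases and rotations, they form an admissible family. They are therefore exactly the OP ground states of a local model, and no statistic of these layouts separates the two mechanisms. By Theorem 1 such a model needs $3D\ge n$, so its number of maps grows at least like $\sqrt n$. Within this class, it is the number of maps that limits the complexity of optima near threshold.

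**Limitations.** Theorem 1 concerns the limit $r\to0$ and windows of fixed size. It does not treat finite wavelength differences, nor the selection among optimal planforms at higher order in $r$. The constructions for Theorems 2–4 use tuned coefficients and, in general, many more maps than are known in the cortex. The pinwheels in Theorem 3(b) may be very sparse. We do not claim undecidability for two maps.

**Conclusions.** Tests of coordinated optimization against data require independent knowledge of the number of maps or of their couplings. Without it, the models can produce any admissible set of layouts, and no general method determines whether they stabilize pinwheels.

## Methods

### Moments of random waves

We prove Lemma 1. Let $f$ be a real stationary ergodic field with finite fourth moment that solves $(\Delta+1)f=0$. Its mean is zero. Its covariance is $\Gamma(\mathbf x)=\int e^{ik\cdot\mathbf x}d\sigma(k)$, where $\sigma$ is a symmetric measure on the unit circle. Write $\sigma_k=\sigma(\{k\})$.

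**Fourth moments.** We claim that $\Psi=\mathbb E\,f(\mathbf x_1)f(\mathbf x_2)f(\mathbf x_3)f(\mathbf x_4)$ is given by

$$\Psi=\sum_{\{i,j\}\{l,m\}}\Big[\Gamma(\mathbf x_i-\mathbf x_j)\Gamma(\mathbf x_l-\mathbf x_m)-\sum_k\sigma_k^2\,e^{ik\cdot(\mathbf x_i+\mathbf x_j-\mathbf x_l-\mathbf x_m)}\Big],\tag{10}$$

where the outer sum runs over the three pairings.

The function $\Psi$ is bounded, invariant under common translations, and annihilated by $\Delta+1$ in each variable. Its Fourier transform is therefore supported on quadruples of unit vectors with sum zero. Two unit vectors with a nonzero sum are determined by that sum up to order. Hence on the support, $k_1+k_j=0$ for some $j\in\{2,3,4\}$.

Let $\tau_j(\mathbf a)$ translate both $\mathbf x_1$ and $\mathbf x_j$ by $\mathbf a$, and put

$$\Pi=(1-\tau_2(\mathbf a))(1-\tau_3(\mathbf b))(1-\tau_4(\mathbf c)).$$

The symbol of $\Pi$ vanishes on the support of $\hat\Psi$. A compactly supported distribution has finite order, so $\Pi^n\Psi=0$ for some $n$.

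For a translation $\tau$ and a bounded function $h$, the equation $(1-\tau)^2h=0$ implies $(1-\tau)h=0$, because $\tau^jh=h-j(1-\tau)h$ for all $j$. Removing repeated factors one at a time gives $\Pi\Psi=0$.

Expand this identity, and average over large discs first in $\mathbf a$, then in $\mathbf b$, then in $\mathbf c$.

- By the mean ergodic theorem, $\tau_2(\mathbf a)\Psi$ averages to $\Gamma(\mathbf x_1-\mathbf x_2)\Gamma(\mathbf x_3-\mathbf x_4)$.
- The term $\tau_2(\mathbf a)\tau_3(\mathbf b)\Psi$ averages first to $\Gamma(\mathbf x_1-\mathbf x_2+\mathbf b)\Gamma(\mathbf x_3-\mathbf x_4+\mathbf b)$, and then to $\sum_k\sigma_k^2e^{ik\cdot(\mathbf x_1-\mathbf x_2-\mathbf x_3+\mathbf x_4)}$.
- In the term with three translations, each summand of the last expression acquires a factor $e^{2ik\cdot\mathbf c}$, which averages to zero.

The remaining terms are obtained by permuting indices. This proves Eq. (10). In particular,

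$$\mathbb Ef^4=3(\mathbb Ef^2)^2-3\sum_k\sigma_k^2 .\tag{11}$$

**Third moments.** Decompose $f=f_p+f_c$ in $L^2$ into its discrete and continuous spectral parts, with $f_p=\sum_k\hat f_ke^{ik\cdot\mathbf x}$. The coefficients $\hat f_k$ are eigenfunctions of the translations. By ergodicity $|\hat f_k|^2=\sigma_k$, and $\hat f_k\hat f_{k'}\hat f_{k''}$ is almost surely constant when $k+k'+k''=0$. All other triple products have mean zero.

Applied to finite symmetric partial sums, Eq. (11) shows that the series for $f_p$ converges in $L^4$. So $f_c$ has a finite fourth moment and also satisfies Eq. (10). This gives

$$\mathbb Ef_c(\mathbf x)^2f_c(0)^2=\Gamma_c(0)^2+2\Gamma_c(\mathbf x)^2 .$$

The spectral measure of $f_c^2$ is thus $\Gamma_c(0)^2\delta_0+2\sigma_c*\sigma_c$. It gives no mass to the unit circle, since $\sigma_c$ has no atoms and for each unit $k$ only two unit vectors $k'$ satisfy $|k+k'|=1$. Hence $f_c^2$ is orthogonal to both $f_c$ and $f_p$. Also $f_p^2$ has discrete spectrum, so it is orthogonal to $f_c$. Therefore

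$$\mathbb Ef^3=\mathbb Ef_p^3=\sum_{k+k'+k''=0}\hat f_k\hat f_{k'}\hat f_{k''}.\tag{12}$$

**The energy formula.** Three unit vectors with sum zero lie in one star. So Eq. (12) is the sum of the averaged cubes of the star components of $f$. The plane wave with wavevectors $\pm k$ has averaged fourth power $6\sigma_k^2$. So Eq. (11) is the Gaussian fourth moment minus the averaged fourth powers of the plane waves of $f$.

Apply these statements to $f=\ell(J)$ for linear forms $\ell$. Cubes and fourth powers of linear forms span the cubic and quartic forms, and the quartic part of $W$ is $Q$. This gives Eq. (5).

Finally, the continuous part of the matrix spectral measure of $v$ has a positive semidefinite density with respect to its trace. Splitting this density into matrices of rank one shows that $C_c$ lies in the closed convex cone generated by the covariances of plane waves. Those of trace one form a compact set, whose convex hull is compact. Hence $C_c$ is a finite sum of such covariances. ∎

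### The limit of small control parameter

We prove Theorem 1(b) and the nonemptiness of $\mathcal G$. Testing Eq. (4) with planforms gives $E_r^*\le-r|d|^2+r^2V_*$.

Let $r_n\to0$, and let $u_n=\sqrt{r_n}(d+v_n)$ be layouts whose normalized energies $\mathcal E_n$, given by Eq. (4), satisfy $\limsup\mathcal E_n\le V_*$. By Young's inequality, the integrand of Eq. (4) is at least

$$\frac1{2r}|(\Delta+1)v|^2+W-Cr|v|^2 .\tag{13}$$

Choose radii $R_n$ so large that the average of (13) over $B_{R_n}$ is at most $\mathcal E_n+1/n$, and that $(1+\|v_n\|_{C^2})^4/R_n\to0$. All sufficiently large radii qualify. Let $\mathbb P_n$ be the law of $v_n(\mathbf y+\cdot)$ for $\mathbf y$ uniform in $B_{R_n}$.

Since $W\ge c'|v|^4-C$, for each $\ell$ we have

$$\sup_n\mathbb E_n\int_{B_\ell}|v|^4<\infty,\qquad\mathbb E_n\int_{B_\ell}|(\Delta+1)v|^2\to0 .$$

Interior elliptic estimates then bound $\mathbb E_n\|v\|^2_{H^2(B_\ell)}$. In two dimensions $H^2(B_\ell)$ embeds compactly in $W^{1,4}(B_\ell)$, which embeds in the continuous functions. So the laws $\mathbb P_n$ are tight on $W^{1,4}_{\rm loc}$. Every subsequential limit $\mathbb P$ is stationary and is concentrated on solutions of $(\Delta+1)v=0$.

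The integral of $W$ over a unit square is continuous on $W^{1,4}_{\rm loc}$ and bounded below. Along the subsequence, therefore,

$$\mathbb E_{\mathbb P}W\le\liminf\mathcal E_n\le V_* .$$

Almost every ergodic component of $\mathbb P$ is a random wave. By Lemma 2, we conclude that $\mathcal E_n\to V_*$ and that $\mathbb P$ is concentrated on $\mathcal G$. This proves the expansion of $E_r^*$ and shows that $\mathcal G$ is nonempty.

The fields whose uniform distance on $B_\ell$ from every member of $\mathcal G$ is at least $\epsilon$ form a closed set disjoint from $\mathcal G$. Its $\mathbb P_n$-probability therefore tends to zero. We may choose $R_n$ so that this probability is within $1/n$ of the upper density of the exceptional points $\mathbf y$. That density thus tends to zero. ∎
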